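# Pessimistic Pointwise Value Iteration: Offline Reinforcement Learning without the Metric Entropy Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The instance-dependent guarantee of Di et al. (2024) for offline reinforcement learning (RL) with nonlinear function approximation multiplies a variance-weighted $D^2$-divergence by $\sqrt{\log\mathcal N}$, where $\mathcal N$ is the covering number of the function class. It also requires uniform data coverage. We propose Pessimistic Pointwise Value Iteration (PPVI), which replaces this factor by $\sqrt{\log(M|\mathcal A|HK/\delta)}$ at any given initial state. Here $M\le\mathcal N$ is the number of convex sets needed to cover the class, $\mathcal A$ is the action set, $H$ is the horizon and $K$ is the sample size. The factor is therefore free of dimension and entropy for every convex class, and we obtain the same conclusion for smooth parametric classes. The guarantee needs less coverage, less completeness and a shorter burn-in, and it follows from a bound that assumes no coverage at all. Lower bounds show that $\sqrt{\log M}$ and $\sqrt{\log|\mathcal A|}$ are both necessary, and that covering only the optimal policy is not enough.

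## 1 Introduction

An offline RL agent must choose a policy from logged trajectories alone. The standard remedy for the resulting distribution shift is pessimism: subtract a bonus from each estimated Bellman backup and act greedily (Jin et al., 2021). The suboptimality is then at most twice the bonus accumulated by an optimal policy, so the task is to find the smallest bonus that suffices.

For linear MDPs of dimension $d$, Xiong et al. (2023) use $\sqrt d$ times a variance-weighted elliptical norm. For differentiable classes, Yin et al. (2023) use a factor $d$. Di et al. (2024) treat general classes and prove

$$V_1^*(s)-V_1^{\hat\pi}(s)\le\tilde O\big(\sqrt{\log\mathcal N}\big)\,\Gamma(s),\qquad \Gamma(s):=\sum_{h=1}^H\mathbb E_{\pi^*}\big[D_{\mathcal F_h}(z_h;\mathcal D_h;\mathbb V_hV^*_{h+1})\mid s_1=s\big],\tag{1}$$

in the notation of Section 3. They assume completeness for first and second moments, uniform coverage with constant $\kappa$, and $K\ge\tilde\Omega(H^6\log(\mathcal N\mathcal N_b)/\kappa^2)$, where $\mathcal N_b$ is the size of a bonus class. They leave partial coverage as an open problem.

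In all these results, the leading factor pays for a confidence set that is valid at every state-action pair at once. This suggests the following question.

*Must an instance-dependent offline guarantee pay for the metric entropy of the function class, and how much coverage does it need?*

Our contributions are as follows.

- We prove (1) with the factor $\sqrt{\log(M|\mathcal A|HK/\delta)}$ at any given initial state (Theorem 5.1). For linear MDPs, and for smooth classes (Theorem 5.4), the factor $\sqrt d$ becomes $\sqrt{\log(|\mathcal A|HK/\delta)}$.
- We need coverage only along the optimal policy and its continuations of the logged trajectories. Second-moment completeness and the bonus class are not needed, and the burn-in scales with $1/\kappa$. Theorem 5.3 assumes no coverage and allows $\mathcal N=\infty$.
- We show that the dependence on $M$ and $|\mathcal A|$ is optimal (Theorem 5.5). We also show that if only the optimal policy is covered, every algorithm can lose $\Omega(H)\,\Gamma$ (Theorem 5.6). So (1) does not extend unchanged to single-policy coverage.

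**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $[x]_{[a,b]}=\min\{b,\max\{a,x\}\}$. Operations on functions are pointwise. The symbols $\tilde O,\tilde\Omega$ suppress logarithmic factors other than those displayed, and $C$ denotes a sufficiently large absolute constant.

## 2 Related Work

**Offline RL with linear function approximation.** Pessimistic value iteration is due to Jin et al. (2021). Yin et al. (2022) and Xiong et al. (2023) added variance weights under uniform coverage. Zanette et al. (2021), and Li et al. (2022) for contextual bandits, give bounds in terms of the mean feature of the comparator policy. Those bounds are not comparable with (1).

**Offline RL with general function approximation.** The closest works are Di et al. (2024) and Yin et al. (2023); see Appendix A. The $D^2$-divergence comes from Gentile et al. (2022) and Agarwal et al. (2023). Another line of work uses weaker representation conditions and proves worst-case rates that involve the size of the class (Xie et al., 2021a; Liu et al., 2026; Xi and Xie, 2026).

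**Pointwise estimation.** Donoho (1994) showed that affine estimators of a linear functional are nearly minimax over a convex set. Cai and Low (2004) and Juditsky and Nemirovski (2018) combine pairwise affine estimators to treat unions of convex sets. Our regression subroutine is a version of their construction for bounded heteroscedastic noise. In linear bandits, fixed-design confidence intervals have long been used to exchange $\sqrt d$ for $\sqrt{\log|\mathcal A|}$ (Auer, 2002; Chu et al., 2011). In RL, such intervals are typically extended to all states by discretization (e.g., Kayal et al., 2025). Our main new step, Lemma 6.3, avoids any union bound over states.

**Variance reduction.** We follow Xie et al. (2021b) in learning a reference value function from separate data and estimating the advantage from one fold per stage. Monotone updates of a reference appear in Sidford et al. (2018). Inflating regression weights by the uncertainty of each sample appears in Zhou and Gu (2022) and Agarwal et al. (2023).

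## 3 Preliminaries

We consider an episodic MDP with state space $\mathcal S$, finite action space $\mathcal A$, horizon $H$, unknown deterministic rewards $r_h\in[0,1]$ and unknown transitions $\mathbb P_h$. We take $\mathcal S$ countable to avoid measurability questions; no bound depends on its size. Write $z=(s,a)$. For $V:\mathcal S\to\mathbb R$, let

$$\mathcal T_hV=r_h+\mathbb P_hV,\qquad \mathrm{Var}_hV=\mathbb P_hV^2-(\mathbb P_hV)^2,\qquad \mathbb V_hV=\max\{1,\mathrm{Var}_hV\}.$$

The value functions $V_h^\pi,Q_h^\pi,V_h^*,Q_h^*$ are defined as usual and vanish at stage $H+1$. We fix a deterministic optimal policy $\pi^*$ and an initial state $s_0$. The expectation $\mathbb E_{\pi^*}$ is over a fresh trajectory, with the data held fixed.

**Offline Reinforcement Learning.** The learner has $2K$ independent trajectories from a behavior policy $\mu$, started from an arbitrary initial distribution. The law of $z_h$ in these trajectories is $d_h^\mu$. The first $K$ trajectories form $\mathcal D$, and $\mathcal D_h$ denotes their stage-$h$ transitions.

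**General Function Approximation.** Each $\mathcal F_h$ is a uniformly bounded class of functions on $\mathcal S\times\mathcal A$. We keep only the first-moment part of the completeness assumption of Di et al. (2024).

**Assumption 3.1 ($\epsilon$-completeness).** For every $h$ and $V:\mathcal S\to[0,H]$, some $f\in\mathcal F_h$ satisfies $\|f-\mathcal T_hV\|_\infty\le\epsilon$.

Throughout, we fix $\lambda$ with $\max\{1,K\epsilon^2\}\le\lambda\le K/16$ and put $\eta=\sqrt{\lambda/K}\in[\epsilon,1/4]$. When $\epsilon\le K^{-1/2}$, one can take $\lambda=1$, as we do in informal statements.

**Definition 3.2 ($D^2$-divergence).** For a batch $\mathcal B$ of stage-$h$ transitions with state-action pairs $z_1,\dots,z_n$ and a positive weight function $\sigma^2$, let

$$D^2_{\mathcal F_h}(z;\mathcal B;\sigma^2)=\sup_{g\in\mathcal F_h-\mathcal F_h}\frac{g(z)^2}{\sum_k g(z_k)^2/\sigma^2(z_k)+\lambda}.$$

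We omit the subscript from now on. Directly from the definition,

$$\sigma_1^2\le c\,\sigma_2^2\text{ on }\mathcal B\text{ with }c\ge1\quad\Longrightarrow\quad D(z;\mathcal B;\sigma_1^2)\le\sqrt c\,D(z;\mathcal B;\sigma_2^2).\tag{2}$$

**Definition 3.3 (Convex covering number).** Let $\mathcal F_h^+$ be the set of functions within sup-norm distance $\eta$ of some member of $\mathcal F_h$. Let $M$ be the least integer such that each $\mathcal F_h$ is covered by $M$ convex subsets of $\mathcal F_h^+$. Let $\mathcal N$ be the least integer such that each $\mathcal F_h$ contains a sup-norm $\eta$-net of size at most $\mathcal N$.

Balls are convex, so $M\le\mathcal N\le\max_h|\mathcal F_h|$. We have $M=1$ if each $\mathcal F_h$ is convex or is an $\eta$-net of a convex class. Examples include linear classes, kernel balls, Lipschitz or monotone functions, and convex hulls of neural units or trees. For linear classes with an unknown feature map from a finite set $\Phi$, we have $M\le|\Phi|$.

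**Data Coverage Assumption.**

**Assumption 3.4 (Continuation coverage).** There are $\kappa\in(0,1]$ and sets $\mathcal S_h\subseteq\mathcal S$, $\mathcal Z_h\subseteq\mathcal S\times\mathcal A$, with $s_0\in\mathcal S_1$ and $\mathcal S_{H+1}=\mathcal S$, such that for every $h$:

1. $\mathcal Z_h$ contains the support of $d_h^\mu$ and every pair $(s,\pi_h^*(s))$ with $s\in\mathcal S_h$.
2. $\mathbb P_h(\mathcal S_{h+1}\mid z)=1$ for all $z\in\mathcal Z_h$.
3. $\mathbb E_{d_h^\mu}[g^2]\ge\kappa\sup_{z\in\mathcal Z_h}g(z)^2$ for all $g\in\mathcal F_h-\mathcal F_h$.

**Remark 3.5.** Uniform coverage is the case $\mathcal S_h=\mathcal S$ and $\mathcal Z_h=\mathcal S\times\mathcal A$. In general, $\mathcal Z_h$ need only contain the pairs reached by running $\pi^*$ from $s_0$, or by running $\mu$ for some steps and $\pi^*$ afterwards. For example, take a linear class with $\|\phi\|_2\le1$ and data generated by $\pi^*$ from $s_0$. Then $\kappa$ can be the least *nonzero* eigenvalue of the matrices $\mathbb E_{d_h^\mu}[\phi\phi^\top]$, although uniform coverage may fail.

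## 4 Algorithm

From the $K$ trajectories outside $\mathcal D$, form $2H$ disjoint groups of size $m=\lfloor K/(2H)\rfloor$. The fold $\bar{\mathcal D}_h$ consists of the stage-$h$ transitions of group $h$. The fold $\mathcal D_h^{\rm p}$ consists of the stage-$h$ transitions of group $H+h$, and is used only in Theorem 5.4.

The subroutine $\mathrm{Est}(V;\mathcal B,\sigma^2)$ of Section 4.3 estimates $\mathcal T_hV$ and has two options. We set

$$\beta=44(\sqrt\iota+\sqrt\lambda),\qquad \iota=\begin{cases}\log(21M^2|\mathcal A|H^3K/\delta)&\text{(Option I)},\\ \log(10H\mathcal N/\delta)&\text{(Option II)}.\end{cases}\tag{3}$$

**Algorithm 1: Pessimistic Pointwise Value Iteration (PPVI).** Set $\bar V_{H+1}=\hat V_{H+1}=0$. For $h=H,\dots,1$:

1. *Radii.* Set $\bar b_h=\beta D(\cdot;\bar{\mathcal D}_h;H^2)$, $\ b_h'=\beta D(\cdot;\bar{\mathcal D}_h;1/H)$ and $u_h=\bar b_h+\beta D(\cdot;\mathcal D_h;H^2)$.
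2. *Estimates from the fold.* Set
$$\hat r_h=\mathrm{Est}(0;\bar{\mathcal D}_h,1/H),\qquad f_h'=\mathrm{Est}(\hat V_{h+1}-\bar V_{h+1};\bar{\mathcal D}_h,1/H),$$
$$\bar f_h=\mathrm{Est}(\bar V_{h+1};\bar{\mathcal D}_h,H^2),\qquad \bar g_h=\mathrm{Est}(\bar V_{h+1}^2/H;\bar{\mathcal D}_h,H^2).$$
3. *Reference.* Set $\bar Q_h=[\bar f_h-2\bar b_h]_{[0,H]}$ and $\bar V_h=\max_a\bar Q_h(\cdot,a)$.
4. *Variance.* Set $v_h=H(\bar g_h-\hat r_h)-\big([\bar f_h-\hat r_h]_{[0,H]}\big)^2$ and $\hat\sigma_h^2=[v_h+6Hu_h]_{[1,H^2]}$.
5. *Weighted estimate.* Set $\tilde f_h=\mathrm{Est}(\bar V_{h+1};\mathcal D_h,\hat\sigma_h^2)$ and $b_h=\beta D(\cdot;\mathcal D_h;\hat\sigma_h^2)$.
6. *Planning.* Set
$$\tilde Q_h=\tilde f_h+f_h'-\hat r_h-b_h-3b_h',\qquad \hat Q_h=[\tilde Q_h]_{[\bar Q_h,\ \min\{H,\,\bar Q_h+H^{-1/2}\}]}.$$
Let $\hat V_h=\max_a\hat Q_h(\cdot,a)$ and let $\hat\pi_h$ be greedy for $\hat Q_h$.

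Output $\hat\pi=\{\hat\pi_h\}_{h=1}^H$.

### 4.1 Pessimistic Planning around a Reference

Step 6 uses the identity $\mathcal T_h\hat V_{h+1}=\mathcal T_h\bar V_{h+1}+\mathcal T_h(\hat V_{h+1}-\bar V_{h+1})-r_h$. The reference does not depend on $\mathcal D$, so its backup can use all of $\mathcal D_h$. The advantage depends on $\mathcal D$, so its backup uses the small fold. The clipping guarantees

$$0\le\hat V_h-\bar V_h\le H^{-1/2}\quad\text{everywhere},\tag{4}$$

and this small range makes up for the size of the fold.

### 4.2 Variance Estimator

We have $\mathbb P_hV^2=H\big(\mathcal T_h(V^2/H)-r_h\big)$, so first-moment completeness is enough to estimate variances. The term $6Hu_h$ covers the estimation error. It also lowers the influence of poorly covered samples.

### 4.3 Pointwise Regression

Let $\mathcal B=\{(z_k,r_k,s_k')\}_{k\in[n]}$. Write $y_k=r_k+V(s_k')$, $\sigma_k^2=\sigma^2(z_k)$ and $D(z)=D(z;\mathcal B;\sigma^2)$. For $x\in\mathbb R^n$, define

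$$\|x\|^2=\sum_k\frac{x_k^2}{\sigma_k^2},\qquad\psi(x)=\sqrt{\|x\|^2+\lambda},\qquad\text{so that}\quad\nabla\psi(x)_k=\frac{x_k}{\sigma_k^2\psi(x)}.$$

Inside $\|\cdot\|$, $\psi$ and the Euclidean product $\langle\cdot,\cdot\rangle$, a function stands for its vector of values at $z_1,\dots,z_n$. All ties are broken by fixed rules.

**Option I (pairwise tests).** Let $\mathcal C_1,\dots,\mathcal C_M\subseteq\mathcal F_h^+$ be convex sets covering $\mathcal F_h$. Given a query $z$, do the following for each $(i,j)\in[M]^2$. Let $(t^{ij},x^{ij})$ maximize the concave function $t-11D(z)\psi(x)$ over the closure of

$$\big\{\big(g(z),(g(z_k))_{k\in[n]}\big):g\in\mathcal C_i-\mathcal C_j\big\},$$

which is compact and convex. Put $w^{ij}=\nabla\psi(x^{ij})$. Then return $f(z)$ for any $f\in\bigcup_i\mathcal C_i$ such that

$$|\langle w^{ij},y-f\rangle|\le2\sqrt\iota+\sqrt\lambda\quad\text{for all }i,j.\tag{5}$$

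Return $0$ if there is no such $f$. Different queries may select different $f$.

**Option II (least squares).** Return a minimizer of $\|y-f\|$ over a fixed $\eta$-net of $\mathcal F_h$ of size at most $\mathcal N$.

Given $D(z)$, one query of Option I solves $O(M^2)$ convex programs. The algorithm needs values only at logged states, so it makes $O(HK|\mathcal A|)$ queries. Each decision of $\hat\pi$ takes $O(|\mathcal A|)$ more.

## 5 Main Results

**Theorem 5.1.** Suppose that Assumptions 3.1 and 3.4 hold and that

$$K\ge\frac{10^4\beta^2H^6+32H\log(6H\mathcal N^2/\delta)}{\kappa}.\tag{6}$$

Then, with probability at least $1-2\delta$, PPVI with either option satisfies

$$V_1^*(s_0)-V_1^{\hat\pi}(s_0)\le102\,\beta\sum_{h=1}^H\mathbb E_{\pi^*}\big[D(z_h;\mathcal D_h;\mathbb V_hV_{h+1}^*)\mid s_1=s_0\big].$$

For Option I, $\beta=O\big(\sqrt{\log(M|\mathcal A|HK/\delta)+\lambda}\big)$. For Option II, $\beta=O\big(\sqrt{\log(H\mathcal N/\delta)+\lambda}\big)$, and the bound holds for all initial states in $\mathcal S_1$ simultaneously.

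Option II gives the full conclusion of (1) under weaker assumptions. Option I removes the entropy factor, at the price that its guarantee is for a given initial state. The algorithm does not use that state. For any initial distribution, the bound of Option I holds with probability $1-3\delta$ outside a set of initial states of mass $1/(H^3K)$; see Appendix C.3.

**Remark 5.2.** For a linear MDP with $\mathcal F_h=\{\phi^\top\theta:\|\theta\|_2\le R\}$, we have $M=1$. Also $D(z;\mathcal D_h;\mathbb V_hV_{h+1}^*)\le\|\phi(z)\|_{\Sigma_h^{*-1}}$, where

$$\Sigma_h^*=\sum_{z\in\mathcal D_h}\frac{\phi(z)\phi(z)^\top}{[\mathbb V_hV^*_{h+1}](z)}+\frac{\lambda}{4R^2}I.$$

So for $K\ge\tilde\Omega((H^6+Hd)/\kappa)$, the suboptimality is at most

$$O\Big(\sqrt{\log(|\mathcal A|HK/\delta)}\Big)\sum_{h=1}^H\mathbb E_{\pi^*}\|\phi(z_h)\|_{\Sigma_h^{*-1}}.$$

Xiong et al. (2023) have the factor $\tilde O(\sqrt d)$ and the burn-in $\tilde\Omega(d^2H^6/\kappa)$. Their lower bound does not restrict the number of actions, so there is no conflict.

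Theorem 5.1 follows from a bound that needs no coverage. Let $U_{H+1}=0$ and define

$$U_h(s)=\min\big\{H,\ (4\bar b_h+\mathbb P_hU_{h+1})(s,\pi_h^*(s))\big\},\qquad \varsigma_h^2=\min\big\{H^2,\ \mathbb V_hV_{h+1}^*+\mathbb P_hU_{h+1}^2+7Hu_h\big\}.$$

Here $U_h$ is a crude bound on the error in learning $V_h^*$. The weight $\varsigma_h^2$ inflates the variance of samples that are poorly covered or whose successor states cannot be evaluated.

**Theorem 5.3.** Suppose that Assumption 3.1 holds and $K\ge2H$. With probability at least $1-\delta$, the suboptimality $V_1^*(s_0)-V_1^{\hat\pi}(s_0)$ is at most $U_1(s_0)$, and also at most

$$\sum_{h=1}^H\mathbb E_{\pi^*}\Big[3\beta D(z_h;\mathcal D_h;\varsigma_h^2)+6\beta D(z_h;\bar{\mathcal D}_h;1/H)+\big(U_h(s_h)-H^{-1/2}\big)_+\ \Big|\ s_1=s_0\Big].\tag{7}$$

For Option II, this holds for all initial states simultaneously.

With Option I, $\mathcal N$ appears nowhere in Theorem 5.3, so the theorem applies to convex classes of infinite entropy.

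Smooth parametric classes can have large $M$, but they are nearly convex on small balls. As in classical one-step estimation, we exploit this with a pilot estimate. Let $\beta_0$ be the value of $\beta$ for Option II, and let $\rho=15\beta_0\sqrt{H^3/(K\kappa)}$. *Localized PPVI* precedes each stage-$h$ call with target $V$ by the Option II estimate $f_0=\mathrm{Est}(V;\mathcal D_h^{\rm p},H^2)$. It then runs Option I with $M=1$ and

$$\mathcal C_1=\mathrm{conv}\{f\in\mathcal F_h:\|f-f_0\|_\infty\le\rho\}.$$

**Theorem 5.4.** Let each $\mathcal F_h=\{f_\theta:\theta\in\Theta\}$ satisfy Assumption 3.1, where $\Theta\subset\mathbb R^d$ is convex and compact. Suppose that $f_\theta(z)$ is twice continuously differentiable in $\theta$, with gradient norm at most $L_1$ and Hessian norm at most $L_2$. Suppose also that $\mathbb E_{d_h^\mu}[(f_\theta-f_{\theta'})^2]\ge\kappa_0\|\theta-\theta'\|_2^2$ for all $\theta,\theta'$. Put $\kappa=\min\{1,\kappa_0/L_1^2\}$, and let $\beta$ be as in Option I with $M=1$.

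If (6) holds and $K\ge\big(113L_2\beta_0^2H^3/(\kappa\kappa_0)\big)^2$, then with probability at least $1-3\delta$, localized PPVI has suboptimality at most $102\,\beta\,\Gamma(s_0)$.

The condition on $\kappa_0$ is the first of the two coverage conditions of Yin et al. (2023). Here $\log\mathcal N=\tilde O(d)$, and it enters only the burn-in.

We next give lower bounds. In both, $\epsilon=0$, $\lambda=1$, and the learner receives $2K$ trajectories. The instances of a family share their function classes, and they also satisfy the second-moment completeness of Di et al. (2024).

**Theorem 5.5.** Let $H,J\ge2$ and $K\ge CJ\log J$. There is a family of instances with $M\le J$ and $|\mathcal A|=2$, and another with $M=1$ and $|\mathcal A|=J$. Both have uniform coverage with $\kappa\ge1/(4J)$. For every algorithm, each family contains an instance on which, with probability at least $1/10$,

$$V_1^*(s_0)-V_1^{\hat\pi}(s_0)\ge\sqrt{\log J}\;\Gamma(s_0)/96.$$

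**Theorem 5.6.** Let $H\ge3$ and $K\ge CH^4$. There are two instances with three states, four actions and convex classes, in which part 3 of Assumption 3.4 holds with $\kappa=1/(12H^2)$ on the set of pairs visited by $\mu$ or by $\pi^*$. For every algorithm, on one of them, with probability at least $1/5$,

$$V_1^*(s_0)-V_1^{\hat\pi}(s_0)\ge H\,\Gamma(s_0)/162.$$

These two instances have $\log\mathcal N=O(\log(HK))$. Hence no algorithm achieves (1) with a polynomial burn-in under single-policy coverage alone.

## 6 Key Techniques

### 6.1 Confidence at a Single Point

We use the notation of Section 4.3. First, the divergence of $\mathcal F_h$ also controls its enlargement $\mathcal F_h^+$.

**Lemma 6.1.** If $\sum_k\sigma_k^{-2}\le K$, then for every $z$ we have $\eta\le4\sqrt\lambda\,D(z)$, and $|g(z)|\le11D(z)\psi(g)$ for all $g\in\mathcal F_h^+-\mathcal F_h^+$.

A call $\mathrm{Est}(V;\mathcal B,\sigma^2)$ with $V:\mathcal S\to[0,H]$ is *admissible* if:

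- (a) $\sum_k\sigma_k^{-2}\le K$.
- (b) For each $k$, either $V$ takes values in an interval of length $\sigma_k$, or $\sigma_k^2\ge\max\{[\mathrm{Var}_hV](z_k),\ \beta HD(z_k)\}$.
- (c) For Option I, some member of $\bigcup_i\mathcal C_i$ is within $\eta$ of $\mathcal T_hV$ in sup norm.

Condition (c) is automatic when the sets $\mathcal C_i$ cover $\mathcal F_h$. The next lemma allows any convex sets $\mathcal C_i\subseteq\mathcal F_h^+$. We call $\beta D(z)$ the *radius* of the call at $z$.

**Lemma 6.2.** Fix the target, pairs, weights and convex sets of an admissible call. Let the next states $s_k'\sim\mathbb P_h(\cdot\mid z_k)$ be independent.

- For Option I and each fixed $z$, the probability that $|\mathrm{Est}(z)-[\mathcal T_hV](z)|>\beta D(z)$ is at most $2M^2e^{-\iota}$.
- For Option II, the probability that this happens for some $z$ is at most $2\mathcal Ne^{-\iota}$.

### 6.2 Pessimism with Exceptional States

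Pointwise confidence allows pessimism to fail on a random set $\mathcal X_{h+1}$ of states. The learned policy depends on the same data, so it could steer toward this set.

Completeness controls this risk. The function $z\mapsto H\,\mathbb P_h(\mathcal X_{h+1}\mid z)$ is a difference of two Bellman backups. It is tiny on $\bar{\mathcal D}_h$, because that fold is independent of $\mathcal X_{h+1}$. The $D^2$-divergence then bounds it at *every* pair, so one extra bonus pays for it.

**Lemma 6.3.** With probability at least $1-\delta$, there are sets $\mathcal X_h\subseteq\mathcal S$ with $s_0\notin\mathcal X_1$ and $\mathcal X_{H+1}=\emptyset$ such that, for all $h$:

- (i) At every $(s,a)$ with $s\notin\mathcal X_h$, each of the five stage-$h$ calls errs by at most its radius.
- (ii) $H\,\mathbb P_h(\mathcal X_{h+1}\mid z)\le b_h'(z)\le\bar b_h(z)$ for all $z$.
- (iii) $|v_h-\mathrm{Var}_h\bar V_{h+1}|\le6H\bar b_h$ at all pairs of $\mathcal D_h$.

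For Option II, the sets can be taken to be empty.

### 6.3 Reference-Advantage Decomposition with Clipping

Let $W_{H+1}=0$ and

$$W_h(s)=\sum_{j=h}^H\mathbb E_{\pi^*}\big[2b_j(z_j)+6b_j'(z_j)+(U_j(s_j)-H^{-1/2})_+\mid s_h=s\big].$$

**Lemma 6.4.** Suppose that (i) and (ii) of Lemma 6.3 hold. Then for every $h$ and $s\notin\mathcal X_h$,

$$\bar V_h(s)\le\hat V_h(s)\le V_h^{\hat\pi}(s),\qquad V_h^*(s)-\bar V_h(s)\le U_h(s),\qquad V_h^*(s)-\hat V_h(s)\le W_h(s).$$

Appendix B derives the upper bounds from these lemmas.

## 7 Conclusion and Future Work

With finitely many actions, the factor in front of the variance-weighted $D^2$-divergence is governed by the convex covering number of the class. The resulting bound holds under continuation coverage and can fail under single-policy coverage.

Several questions remain. Our upper and lower bounds differ by the term $\log(HK/\delta)$ under the square root. We do not know whether the $H^6$ burn-in or the correction terms in (7) are optimal. Lemma 6.3 applies completeness to indicator functions, and it is open whether closure under backups of the class itself would suffice.

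## References

- A. Agarwal, Y. Jin, T. Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- T. Cai, M. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. Annals of Statistics.
- W. Chu, L. Li, L. Reyzin, R. Schapire (2011). Contextual bandits with linear payoff functions. AISTATS.
- Q. Di, H. Zhao, J. He, Q. Gu (2024). Pessimistic nonlinear least-squares value iteration for offline reinforcement learning. ICLR; arXiv:2310.01380.
- D. Donoho (1994). Statistical estimation and optimal recovery. Annals of Statistics.
- C. Gentile, Z. Wang, T. Zhang (2022). Achieving minimax rates in pool-based batch active learning. ICML.
- Y. Jin, Z. Yang, Z. Wang (2021). Is pessimism provably efficient for offline RL? ICML.
- A. Juditsky, A. Nemirovski (2018). Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355.
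- A. Kayal et al. (2025). Near-optimal sample complexity in reward-free kernel-based reinforcement learning. arXiv:2502.07715.
- G. Li, C. Ma, N. Srebro (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.
- H. Liu, B. Snyder, C.-Y. Wei (2026). On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. arXiv:2602.12107.
- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS.
- S. Xi, T. Xie (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
- C. Xiao et al. (2021). On the optimality of batch policy optimization algorithms. ICML.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal (2021a). Bellman-consistent pessimism for offline reinforcement learning. NeurIPS.
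- T. Xie, N. Jiang, H. Wang, C. Xiong, Y. Bai (2021b). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. NeurIPS.
- W. Xiong, H. Zhong, C. Shi, C. Shen, L. Wang, T. Zhang (2023). Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game. ICLR.
- M. Yin, Y. Duan, M. Wang, Y.-X. Wang (2022). Near-optimal offline reinforcement learning with linear representation: Leveraging variance information with pessimism. ICLR.
- M. Yin, M. Wang, Y.-X. Wang (2023). Offline reinforcement learning with differentiable function approximation is provably efficient. ICLR.
- A. Zanette, M. Wainwright, E. Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS.
- D. Zhou, Q. Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS.

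## A Comparison of Variance-Weighted Guarantees

The table lists the factor that multiplies the variance-weighted uncertainty along $\pi^*$.

| Result | Class | Coverage | Factor |
|---|---|---|---|
| Xiong et al. (2023) | linear | uniform | $\tilde O(\sqrt d)$ |
| Yin et al. (2023) | differentiable | uniform | $\tilde O(d)$ |
| Di et al. (2024) | general | uniform | $\tilde O(\sqrt{\log\mathcal N})$ |
| Theorem 5.1, Option II | general | continuation | $O(\sqrt{\log(H\mathcal N/\delta)})$ |
| Theorem 5.1, Option I | general | continuation | $O(\sqrt{\log(M\lvert\mathcal A\rvert HK/\delta)})$ |
| Theorem 5.4 | smooth, convex $\Theta$ | uniform | $O(\sqrt{\log(\lvert\mathcal A\rvert HK/\delta)})$ |

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 5.3

Work on the event of Lemma 6.3. Since $s_0\notin\mathcal X_1$, Lemma 6.4 bounds the suboptimality by both $U_1(s_0)$ and $W_1(s_0)$. It remains to bound $b_h$.

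By Lemma 6.4, $(V_{h+1}^*-\bar V_{h+1})^2\le U_{h+1}^2+H^2\mathbf 1_{\mathcal X_{h+1}}$. Together with (ii), this gives

$$\mathrm{Var}_h\bar V_{h+1}\le2\mathrm{Var}_hV_{h+1}^*+2\mathbb P_h(V_{h+1}^*-\bar V_{h+1})^2\le2\mathrm{Var}_hV_{h+1}^*+2\mathbb P_hU_{h+1}^2+2H\bar b_h.$$

By (iii) and $\bar b_h\le u_h$, at the pairs of $\mathcal D_h$ we have

$$v_h+6Hu_h\le2\mathrm{Var}_hV_{h+1}^*+2\mathbb P_hU_{h+1}^2+14Hu_h.$$

Hence $\hat\sigma_h^2\le2\varsigma_h^2$ at those pairs. By (2), $2b_h\le3\beta D(\cdot;\mathcal D_h;\varsigma_h^2)$, which proves (7). For Option II, $\mathcal X_1$ is empty, so the argument covers every initial state. ∎

### B.2 Proof of Theorem 5.1

We first bound the divergences under coverage.

**Lemma B.1.** Under Assumption 3.4 and (6), the following hold for all $h$ with probability at least $1-\delta$:

$$D(z;\mathcal B;H^2)\le\sqrt{50H^3/(K\kappa)}\quad\text{for }z\in\mathcal Z_h\text{ and }\mathcal B\in\{\mathcal D_h,\bar{\mathcal D}_h,\mathcal D_h^{\rm p}\},\tag{8}$$

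$$D(z;\bar{\mathcal D}_h;1/H)\le16\,D(z;\mathcal D_h;1)\quad\text{for all }z.\tag{9}$$

*Proof.* Let $\|g\|_\mu$ and $\|g\|_{\mathcal B}$ be the root mean squares of $g$ under $d_h^\mu$ and on $\mathcal B$. Each batch has at least $m\ge K/(4H)$ independent samples.

Let $g_0$ be a difference of two elements of the $\eta$-net. Under $d_h^\mu$ we have $g_0^2\le\|g_0\|_\mu^2/\kappa$ almost surely. By Lemma E.1(b),

$$\tfrac12\|g_0\|_\mu^2\le\|g_0\|_{\mathcal B}^2\le2\|g_0\|_\mu^2$$

fails with probability at most $2e^{-m\kappa/8}$. By (6), a union bound over $3H$ batches and $\mathcal N^2$ differences costs at most $\delta$.

Every $g\in\mathcal F_h-\mathcal F_h$ is within $2\eta$ of some $g_0$. Hence $\|g\|_\mu\le\sqrt2\|g\|_{\mathcal B}+5\eta$, and the same holds with the two norms exchanged. Squaring and using $K\eta^2=\lambda$ gives

$$K\|g\|_\mu^2\le16H\sum_{z\in\mathcal B}g(z)^2+50\lambda\le50\Big(H\sum_{z\in\mathcal B}g(z)^2+\lambda\Big).$$

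Coverage now gives $D^2(z;\mathcal B;1/H)\le50/(K\kappa)$ on $\mathcal Z_h$, and (8) follows from (2). The exchanged inequality gives

$$\sum_{z\in\mathcal D_h}g(z)^2+\lambda\le4K\|g\|_\mu^2+51\lambda\le251\Big(H\sum_{z\in\bar{\mathcal D}_h}g(z)^2+\lambda\Big),$$

which proves (9). ∎

*Proof of Theorem 5.1.* Work on the events of Theorem 5.3 and Lemma B.1. By (6) and (8), on $\mathcal Z_h$ we have $\bar b_h\le H^{-3/2}/14$ and $u_h\le H^{-3/2}/7$. Parts 1 and 2 of Assumption 3.4 and backward induction give

$$U_h\le4(H-h+1)H^{-3/2}/14\le H^{-1/2}\quad\text{on }\mathcal S_h.$$

A trajectory of $\pi^*$ from $\mathcal S_1$ stays in the sets $\mathcal S_h$, so the last term of (7) vanishes.

The pairs of $\mathcal D_h$ lie in $\mathcal Z_h$, where $\mathbb P_hU_{h+1}^2\le1$ and $7Hu_h\le1$. Thus $\varsigma_h^2\le3\mathbb V_hV_{h+1}^*$ at those pairs. By (2), (9) and $\mathbb V_hV_{h+1}^*\ge1$, the sum (7) is at most $(3\sqrt3+96)\beta\,\Gamma(s_0)\le102\,\beta\,\Gamma(s_0)$. ∎

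### B.3 Proof of Theorem 5.4

Since $\|f_\theta-f_{\theta'}\|_\infty\le L_1\|\theta-\theta'\|_2$, uniform coverage holds with the stated $\kappa$.

*The set $\mathcal C_1$ lies in $\mathcal F_h^+$.* Write $f_0=f_{\theta_0}$. If $\|f_{\theta_i}-f_0\|_\infty\le\rho$, then $\|\theta_i-\theta_0\|_2^2\le\rho^2/\kappa_0$. Take convex weights $p_i$ and let $\bar\theta=\sum_ip_i\theta_i\in\Theta$. Taylor's formula at $\bar\theta$ gives

$$\Big\|\sum_ip_if_{\theta_i}-f_{\bar\theta}\Big\|_\infty\le\frac{L_2}2\sum_ip_i\|\theta_i-\bar\theta\|_2^2\le\frac{L_2}2\sum_ip_i\|\theta_i-\theta_0\|_2^2\le\frac{L_2\rho^2}{2\kappa_0}\le K^{-1/2}\le\eta.$$

*Condition (c) holds for all calls.* The stage-$h$ targets depend only on $\mathcal D$ and on the groups $j$ and $H+j$ with $j>h$. So they are independent of $\mathcal D_h^{\rm p}$. The pilot calls have weight $H^2$ and are therefore admissible. By Lemma 6.2, all $5H$ pilots are within their radii everywhere, with probability at least $1-\delta$.

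On the event of Lemma B.1, this gives $\|f_0-\mathcal T_hV\|_\infty\le\rho/2$. Since $\epsilon\le\eta\le\rho/2$, the function provided by Assumption 3.1 belongs to $\mathcal C_1$.

*Conclusion.* In Appendix C.3, the conditioning used for each call also fixes that call's pilot, and hence $\mathcal C_1$. The probability bounds there do not use (c). So the conclusions of Lemma 6.3 hold with $M=1$ whenever the events $E_1,E_2,E_3$ of that proof occur and all calls satisfy (c). The deductions in Appendices B.1 and B.2 then apply unchanged. The total failure probability is at most $3\delta$. ∎

## C Proofs of the Lemmas in Section 6

### C.1 Proof of Lemma 6.1

Apply Assumption 3.1 to the constant functions $H$ and $0$. The difference of the two approximants lies in $\mathcal F_h-\mathcal F_h$ and takes values in $[H/2,3H/2]$. Therefore

$$D(z)\ge\frac{H/2}{\sqrt{9H^2K/4+\lambda}}\ge\frac1{4\sqrt K},$$

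which is the first claim.

Any $g\in\mathcal F_h^+-\mathcal F_h^+$ is within $2\eta$ of some $g_0\in\mathcal F_h-\mathcal F_h$. Then $\|g-g_0\|\le2\eta\sqrt K=2\sqrt\lambda$. Since $\psi$ is $1$-Lipschitz for $\|\cdot\|$ and $\psi\ge\sqrt\lambda$,

$$|g(z)|\le D(z)\psi(g_0)+2\eta\le D(z)\big(\psi(g)+2\sqrt\lambda+8\sqrt\lambda\big)\le11D(z)\psi(g).\qquad∎$$

### C.2 Proof of Lemma 6.2

**One test direction.** Let $x\in\mathbb R^n$ be a fixed limit of value vectors of members of $\mathcal F_h^+-\mathcal F_h^+$, and let $w=\nabla\psi(x)$. Then

$$\sum_k\sigma_k^2w_k^2\le1,\qquad|w_k|\le\frac{11D(z_k)}{\sigma_k^2},\qquad\sum_k|w_k|\le\sqrt K.$$

The second bound is Lemma 6.1. The third follows from the first by Cauchy–Schwarz and (a).

Let $\xi_k=y_k-[\mathcal T_hV](z_k)$. We claim that $\mathbb Ee^{\pm\sqrt\iota w_k\xi_k}\le e^{\iota w_k^2\sigma_k^2}$. In the first case of (b), this follows from Hoeffding's lemma. In the second case, $|\sqrt\iota w_k\xi_k|\le11\sqrt\iota HD(z_k)/\sigma_k^2\le1$, so the second part of Lemma E.1(a) applies. Independence and Markov's inequality give

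$$\Pr\big(|\langle w,\xi\rangle|>2\sqrt\iota\big)\le2e^{-\iota}.\tag{10}$$

**Option I.** The vectors $w^{ij}$ do not depend on $y$. So with probability at least $1-2M^2e^{-\iota}$, we have $|\langle w^{ij},\xi\rangle|\le2\sqrt\iota$ for all $i,j$. On this event, the function $f^\circ$ from (c) satisfies (5), because $\eta\sqrt K=\sqrt\lambda$.

Let $g\in\mathcal C_i-\mathcal C_j$. First-order optimality of $(t^{ij},x^{ij})$ over a convex set gives

$$g(z)-t^{ij}\le11D(z)\langle w^{ij},g-x^{ij}\rangle.$$

By Lemma 6.1, $t^{ij}\le11D(z)\psi(x^{ij})$. Moreover, $\psi(x)-\langle\nabla\psi(x),x\rangle=\lambda/\psi(x)\le\sqrt\lambda$ for every $x$. Therefore

$$g(z)\le11D(z)\big(\langle w^{ij},g\rangle+\sqrt\lambda\big).\tag{11}$$

Let $f$ be the selected function. Apply (11) to $f-f^\circ$ and to $f^\circ-f$, each with its own ordered pair. Both $f$ and $f^\circ$ satisfy (5), so $|f(z)-f^\circ(z)|\le11D(z)(4\sqrt\iota+3\sqrt\lambda)$. Adding $\eta\le4\sqrt\lambda D(z)$ bounds the total error by $\beta D(z)$.

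**Option II.** Fix a net element $f^\circ$ within $2\eta$ of $\mathcal T_hV$. Apply (10) to $w=\nabla\psi(f-f^\circ)$ for each $f$ in the net. With probability at least $1-2\mathcal Ne^{-\iota}$, all these vectors satisfy $\langle w,y-f^\circ\rangle\le2\sqrt\iota+2\sqrt\lambda$.

Let $g$ be the least-squares solution minus $f^\circ$. Its optimality gives

$$\psi(g)^2-\lambda=\|g\|^2\le2\psi(g)\langle\nabla\psi(g),y-f^\circ\rangle\le4\psi(g)(\sqrt\iota+\sqrt\lambda).$$

Thus $\psi(g)\le4\sqrt\iota+5\sqrt\lambda$. At every $z$, the error is at most $D(z)\psi(g)+2\eta\le\beta D(z)$. ∎

### C.3 Proof of Lemma 6.3

Say that a call *misses* at $z$ if it is admissible and its error at $z$ exceeds its radius. Let $\mathcal X_h$ be the set of states $s$ such that some stage-$h$ call misses at $(s,a)$ for some $a$.

**Independence.** By backward induction, $\bar V_{h+1}$ depends only on the groups assigned to stages after $h$. Both $\hat V_{h+1}$ and $\mathcal X_{h+1}$ depend only on those groups and on $\mathcal D$. We condition as follows.

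- For a call on $\bar{\mathcal D}_h$, condition on the pairs of $\bar{\mathcal D}_h$ and on all trajectories outside group $h$.
- For the call on $\mathcal D_h$, condition on the pairs of $\mathcal D_h$ and on all trajectories outside $\mathcal D$.

In both cases, this fixes the target, the weights and whether the call is admissible. The next states remain independent with laws $\mathbb P_h(\cdot\mid z_k)$. By Lemma 6.2, an Option I call misses with probability at most $p=2M^2e^{-\iota}$ at any point determined by the conditioning. In particular, $\Pr(s\in\mathcal X_h)\le5|\mathcal A|p$ for each fixed $s$.

**Three events.**

- $E_1$: for all $h$, none of $\hat r_h,\bar f_h,\bar g_h$ misses at a pair of $\mathcal D_h$. This fails with probability at most $3HKp$.
- $E_2$: for all $h$, $H^3\sum_{z\in\bar{\mathcal D}_h}\mathbb P_h(\mathcal X_{h+1}\mid z)\le1$. Since $\mathcal X_{h+1}$ is independent of $\bar{\mathcal D}_h$, the left side has expectation at most $5H^3m|\mathcal A|p$. By Markov's inequality and $m\le K/(2H)$, the event fails with probability at most $\frac52H^3K|\mathcal A|p$.
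- $E_3$: $s_0\notin\mathcal X_1$. This fails with probability at most $5|\mathcal A|p$.

By (3), these probabilities sum to at most $\delta$. For Option II, with probability at least $1-10H\mathcal Ne^{-\iota}=1-\delta$, no call misses anywhere. Then every $\mathcal X_h$ is empty and all three events hold.

**Consequences.** The four calls on $\bar{\mathcal D}_h$ are admissible: (a) holds since $mH\le K$, and the first case of (b) holds by (4) and $\bar V_{h+1}\in[0,H]$. Also $b_h'\le\bar b_h$ by (2).

On $E_1$, at each pair of $\mathcal D_h$,

$$|H(\bar g_h-\hat r_h)-\mathbb P_h\bar V_{h+1}^2|\le2H\bar b_h,\qquad\big|[\bar f_h-\hat r_h]_{[0,H]}-\mathbb P_h\bar V_{h+1}\big|\le2\bar b_h.$$

Squaring is $2H$-Lipschitz on $[0,H]$, so (iii) follows. Hence at each such pair, either $\hat\sigma_h^2=H^2$ or

$$\hat\sigma_h^2\ge v_h+6Hu_h\ge\mathrm{Var}_h\bar V_{h+1}+6\beta HD(\cdot;\mathcal D_h;H^2).$$

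Since $1\le\hat\sigma_h^2\le H^2$, (2) shows that the call on $\mathcal D_h$ is admissible too. Now (i) follows from the definition of $\mathcal X_h$.

For (ii), let

$$g=H\,\mathbb P_h(\mathcal X_{h+1}\mid\cdot)=\mathcal T_h(H\mathbf 1_{\mathcal X_{h+1}})-\mathcal T_h0.$$

By Assumption 3.1, $g\in\mathcal F_h^+-\mathcal F_h^+$. On $E_2$ we have $H\sum_{z\in\bar{\mathcal D}_h}g(z)^2\le1$. Lemma 6.1 then gives, for every $z$,

$$g(z)\le11\sqrt{1+\lambda}\,D(z;\bar{\mathcal D}_h;1/H)\le b_h'(z).\qquad∎$$

The state $s_0$ enters only through $E_3$. Under any initial distribution, the expected mass of $\mathcal X_1$ is at most $5|\mathcal A|p\le\delta/(H^3K)$. Markov's inequality gives the claim made after Theorem 5.1.

### C.4 Proof of Lemma 6.4

We use backward induction; the claims are trivial at stage $H+1$. All value functions lie in $[0,H]$. So the induction hypothesis and (ii) imply, at every pair,

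$$\mathcal T_h\bar V_{h+1}\le\mathcal T_h\hat V_{h+1}\le Q_h^{\hat\pi}+b_h',\tag{12}$$

$$Q_h^*-\mathcal T_h\bar V_{h+1}\le\mathbb P_hU_{h+1}+\bar b_h,\qquad Q_h^*-\mathcal T_h\hat V_{h+1}\le\mathbb P_hW_{h+1}+b_h'.\tag{13}$$

Fix $s\notin\mathcal X_h$. By (i), at every $(s,a)$,

$$\bar b_h\le\mathcal T_h\bar V_{h+1}-(\bar f_h-2\bar b_h)\le3\bar b_h,\qquad b_h'\le\mathcal T_h\hat V_{h+1}-\tilde Q_h\le2b_h+5b_h'.\tag{14}$$

*Pessimism.* By (12), (14) and $Q_h^{\hat\pi}\ge0$, both $\bar Q_h$ and $\tilde Q_h$ are at most $Q_h^{\hat\pi}$ at $(s,a)$. So is $\hat Q_h\le\max\{\bar Q_h,\tilde Q_h\}$. Taking $a=\hat\pi_h(s)$ and using (4) proves the first claim.

*Accuracy of the reference.* Now evaluate at $(s,\pi_h^*(s))$. We have $\bar Q_h\ge\min\{H,\bar f_h-2\bar b_h\}$, $\bar Q_h\ge0$ and $Q_h^*\le H$. So (13) and (14) give $Q_h^*-\bar Q_h\le U_h(s)$, which proves the second claim.

*Accuracy of the output.* We have $\hat Q_h\ge\min\{\tilde Q_h,\ \bar Q_h+H^{-1/2},\ H\}$. At the same pair, therefore,

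$$Q_h^*-\hat Q_h\le\max\big\{\mathbb P_hW_{h+1}+2b_h+6b_h',\ \ U_h(s)-H^{-1/2},\ \ 0\big\}\le W_h(s).$$

This proves the third claim. ∎

## D Proofs of the Lower Bounds

All classes below are restricted to functions with values in $[0,(H+1)^2]$. Stage-1 rewards are zero and later transitions are deterministic. In each construction, the classes contain the first- and second-moment backups of every $V:\mathcal S\to[0,H]$.

### D.1 Proof of Theorem 5.5

The first family adapts the mixture argument for nonconvex parameter spaces (Cai and Low, 2004). The second is the usual multi-armed construction (see Xiao et al., 2021).

**Common structure.** At stage 1, the pair $z$ leads to a state $\oplus$ with probability $1/2+\theta\chi_j(z)$, and otherwise to a state $\ominus$. Here $(j,\theta)$ indexes the instance, with $j\in[J]$. At later stages, $\oplus$ is absorbing and pays $1$, while every other state pays $0$ and moves to $\ominus$. For $h\ge2$, $\mathcal F_h$ is spanned by $1$ and $\mathbf 1\{s=\oplus\}$. The behavior policy is uniform.

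**Family 1.** Let $\mathcal A=\{0,1\}$. Logged trajectories start at a uniform state $x\in\{\pm1\}^J$, where $\chi_j(x,a)=x_j$. At the remaining states $s_0,\oplus,\ominus$, let $\chi_j(s,a)=a$. Take $\mathcal F_1=\bigcup_j\mathrm{span}\{1,\chi_j\}$ and $\theta=\pm\theta_0$, and put $\nu=1$.

**Family 2.** Let $\mathcal A=[J]$ and $\chi_j(s,a)=\mathbf 1\{a=j\}$. Logged trajectories start at $s_0$. Let $\mathcal F_1$ consist of all functions of the action. Take $\theta=\theta_0$ and put $\nu=1/J$.

In both families, $\mathbb E_{d_1^\mu}[\chi_i\chi_j]=\nu\mathbf 1\{i=j\}$. Set $\theta_0^2=\log J/(16K\nu)$, so that $\theta_0\le1/4$.

**Size of $\Gamma$.** Uniform coverage holds with constant $1/4$ at stages $h\ge2$ and with constant $\nu/3$ at stage 1. For Family 1, this is because each difference is a combination of at most three orthonormal functions bounded by $1$.

With probability at least $0.99$, we have $\sum_{z\in\mathcal D_h}g(z)^2\ge\frac K2\mathbb E_{d_h^\mu}[g^2]$ for all $h$ and $g\in\mathcal F_h-\mathcal F_h$. For stage 1 of Family 1, it suffices that the empirical means of all $x_i$ and $x_ix_j$ with $i\ne j$ lie in $[-1/4,1/4]$. In the other cases, it suffices that the counts of the stage-1 actions, and of $\oplus$ and $\ominus$, are at least half their means. Both follow from Lemma E.1. On this event,

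$$\Gamma(s_0)\le H\sqrt{6/(K\nu)}+H\sqrt{8/K}\le6H/\sqrt{K\nu}.$$

A policy that puts mass at most $1/2$ on the optimal action at $s_0$ then loses at least $(H-1)\theta_0/2\ge\sqrt{\log J}\,\Gamma(s_0)/96$.

**Testing.** Let $P_0$ be the law of the data for $\theta=0$. For a fixed sign of $\theta$, let $L_j$ be the likelihood ratio of instance $(j,\theta)$ against $P_0$. Then

$$\mathbb E_0[L_iL_j]=\big(1+4\theta_0^2\nu\mathbf 1\{i=j\}\big)^{2K}.$$

This equals $1$ for $i\ne j$ and is at most $\sqrt J$ for $i=j$.

In Family 1, the uniform mixture over $j$ has $\chi^2$-divergence at most $(\sqrt J-1)/J\le1/4$ from $P_0$, for each sign. So the two mixtures are within total variation $1/2$ of each other. They have opposite optimal actions at $s_0$. Hence, on some instance, the optimal action receives mass at most $1/2$ with probability at least $1/4$.

In Family 2, the events $G_j=\{\hat\pi_1(j\mid s_0)>1/2\}$ are disjoint. By Cauchy–Schwarz,

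$$\frac1J\sum_jP_j(G_j)\le\frac{J^{1/4}}J\sum_j\sqrt{P_0(G_j)}\le J^{-1/4}<0.85.$$

So on some instance the same failure has probability at least $0.15$. Intersecting with the event of probability $0.99$ finishes both cases. ∎

### D.2 Proof of Theorem 5.6

**Instances.** The states are $x_1=s_0$, $x_2$ and $x_3$, and the actions are $(i,j)\in\{0,1\}^2$. Put

$$q=\frac1{4H^2},\qquad\theta_0=\frac H{3\sqrt K},\qquad\tau=\frac{(H-1)\theta_0}2.$$

For $K\ge CH^4$, both $\theta_0$ and $\tau$ are at most $1/16$. Let $\theta=0$ in instance I and $\theta=\theta_0$ in instance II.

At stage 1, from any state, action $(i,j)$ leads to $x_3$ with probability $i/2+\theta j$, to $x_2$ with probability $(1+i)/8-\tau j$, and otherwise to $x_1$.

At later stages, all states are absorbing. Action $(0,0)$ pays $1$ at $x_1$, pays $(H-2)/(H-1)$ at $x_2$, and pays $0$ at $x_3$. The other actions pay $0$, except that they pay $1$ at $x_3$ in instance I.

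Logged trajectories start at $s_0$. At stage 1, the behavior policy plays $(1,0)$ and $(1,1)$ with probability $q$ each, and $(0,0)$ otherwise. Later it always plays $(0,0)$. The class $\mathcal F_1$ consists of the affine functions of $(i,j)$. For $h\ge2$, $\mathcal F_h$ contains all functions.

**Optimal policies.** The values $V_2^*$ at $(x_1,x_2,x_3)$ are $(H-1,H-2,H-1)$ in I and $(H-1,H-2,0)$ in II. Hence

$$Q^*_{1,\rm I}(i,j)=H-1-\frac{1+i}8+\tau j,\qquad Q^*_{1,\rm II}(i,j)=Q^*_{1,\rm I}(i,j)-\frac{(H-1)i}2-2\tau j.$$

The optimal first action is $(0,1)$ in I and $(0,0)$ in II. A wrong value of $j$ costs at least $\tau$. In both instances, $\pi^*$ never reaches $x_3$ and plays $(0,0)$ after stage 1.

**Coverage.** An affine $g$ satisfies $g(0,1)=g(0,0)+g(1,1)-g(1,0)$. So $\|g\|_\infty^2\le3\,\mathbb E_{d_1^\mu}[g^2]/q$. At later stages, each pair $(x_l,(0,0))$ has mass at least $q$. This gives the claimed coverage with $\kappa=q/3$.

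**Size of $\Gamma$.** With probability at least $0.99$, the counts in $\mathcal D$ of the three logged stage-1 actions and of the three successor states are at least half their means. On this event:

- In I, all stage-1 weights equal $1$, so the divergence at $(0,1)$ is at most $\sqrt{6/(Kq)}\le5H/\sqrt K$.
- In II, the weight at $(0,0)$ equals $1$, so the divergence there is at most $2/\sqrt K$.
- At later stages, $x_1$ and $x_2$ each have mass at least $1/8$, so the divergence along $\pi^*$ is at most $4/\sqrt K$.

Thus $\Gamma(s_0)\le9H/\sqrt K$ in both instances.

**Testing.** The two data distributions differ only in the stage-1 transition under $(1,1)$. The $\chi^2$-divergence of that transition in II from the one in I is at most $6\theta_0^2$. So the KL divergence between the datasets is at most $2Kq\cdot6\theta_0^2=1/3$, and their total variation distance is below $1/2$.

On one of the instances, therefore, the learner puts mass at least $1/2$ on the wrong value of $j$ with probability at least $1/4$. With probability at least $1/5$, its loss is then at least

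$$\frac\tau2\ge\frac{H^2}{18\sqrt K}\ge\frac{H\,\Gamma(s_0)}{162}.\qquad∎$$

## E Auxiliary Lemmas

**Lemma E.1 (Standard inequalities).**

(a) Let $\mathbb EX=0$. If $X$ lies in an interval of length $c$, then $\mathbb Ee^X\le e^{c^2/8}$ (Hoeffding's lemma). If $|X|\le1$, then $\mathbb Ee^X\le e^{\mathbb EX^2}$.

(b) Let $S$ be a sum of independent variables with values in $[0,c]$. Then $\Pr(S<\mathbb ES/2)\le e^{-\mathbb ES/(8c)}$ and $\Pr(S>2\mathbb ES)\le e^{-\mathbb ES/(3c)}$ (Chernoff's bound).

(c) The mean of $n$ independent centered variables in $[-1,1]$ exceeds $t$ in absolute value with probability at most $2e^{-nt^2/2}$.

(d) For two probability measures, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, $\ \mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
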